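# The Orders of Regret in Dynamic Spectrum Access with Hidden Terminals and Imperfect Sensing

Claude

*Autonomous unpublished manuscript*

***Abstract*—We consider secondary users who learn the unknown statistics of i.i.d. channels from imperfect sensing and acknowledgements. Liu and Zhao showed that the optimal regret is logarithmic when all users sense the same channels and interfere with one another. We ask which orders are possible when each user has its own channel list and interference follows a known directed graph. Users share a clock and a random seed, and regret is measured at each fixed parameter vector. We prove a gap law: either every policy has linear regret, along a subsequence of horizons, at some parameter, or one policy has regret $O(\sqrt T\log T)$ at every parameter. Below the gap, every computable exponent occurs. For each computable $\alpha\in(0,1/2]$ and any false alarm probability in $(0,1/2]$, there is a finite network in which $O(T^\alpha\log^3T)$ is achievable at all parameters and $o(T^\alpha)$ is not. These intermediate orders require hidden terminals: without them, the optimal regret is either linear or arbitrarily close to logarithmic. The same two-way alternative holds in every network if a null set of parameters is ignored.**

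***Index Terms*—Dynamic spectrum access, hidden terminals, imperfect sensing, distributed learning, system regret, decentralized multi-armed bandit.**

## I. Introduction

Liu and Zhao [1] studied secondary users who look for idle channels with unreliable detectors, no traffic model and no control channel. They found that the system regret still grows as $\log T$ at every parameter vector, as it does for a single decision maker [2]. They placed their problem in a general class of decentralized multi-armed bandits (MABs) with imperfect observations, and left open the case of user-dependent sensing.

Their network is fully symmetric. However, a secondary user is a transmitter and a receiver at different locations. One user's transmitter may be close to another's receiver without the converse being true. Users may also have access to different channels. We keep the sensing, acknowledgement and throughput model of [1], remove these two symmetries, and ask whether the logarithmic order survives.

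### A. Learning among Hidden Terminals

A user who can cause collisions at another user can use them to send it information. Information therefore travels along the interference graph, but only in the direction of its edges.

Two users may both affect a third while neither can reach the other. The throughput of the third may then depend on whether the first two make compatible choices. Even if they watch the same channels, their detection outcomes differ. This resembles the transmitter–receiver synchronization problem of [1], except that no packet is available to settle a disagreement.

One might expect such disagreements to die out at any fixed parameter, since the estimates converge and there are finitely many actions. We show that this is false.

### B. Main Results

Call the *regret exponent* of a network the infimum of those $\alpha\ge 0$ for which a single policy has regret $O(T^\alpha)$ at every parameter. The implied constant may depend arbitrarily on the parameter. For users who share a clock and a random seed, we prove the following.

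1. Every exponent lies in $[0,1/2]\cup\{1\}$.
2. Every computable number in this set is the exponent of a finite network with identical detectors, for any false alarm probability in $(0,1/2]$.
3. Without hidden terminals, only $0$ and $1$ occur.

Thus there is a network with Bernoulli channels and ordinary collisions whose optimal regret is $T^{1/3}$ up to logarithmic factors, and another for $T^{1/\pi}$. In these networks the maximum throughput is attainable, yet no policy is uniformly good in the sense of Lai and Robbins. The exponent comes from the dimension of a fractal set of parameters on which hidden users must agree.

The lower bounds hold at a parameter that depends on the policy, for infinitely many horizons. They cannot be extended to sets of positive measure: whenever sublinear regret is achievable, we also obtain nearly logarithmic regret at almost every parameter.

### C. Related Work

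A central controller in our model faces a bandit with linear rewards, for which logarithmic regret is known [3]. For mutually interfering users, signalling by collisions [4] and its noisy versions [5] bring decentralized regret close to the centralized one. User-dependent rewards are treated in [6], and [7] is a survey. Other information structures are studied in [8], [9]. We do not claim the signalling idea as new.

The closest lower bounds are those of Bubeck and Budzinski [10] and of Liu and Sellke [11] for players who do not communicate. We borrow from them the use of shared random thresholds and the search for a point of miscoordination along a path of parameters. Their hard instances may change with the horizon. Here a single parameter must be hard at infinitely many horizons. We know of no earlier finite collision model in which sublinear regret is achievable but polynomial regret is unavoidable in this sense.

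The role of exceptional null sets and of nested-set arguments in eventually correct testing goes back to Cover [12] and to Dembo and Peres [13]. Hidden pairs are analogous to the information forks of distributed synthesis [14]. Our construction also uses Assouad's snowflake embedding [15], counter machines [16], and the simulation of programs by intervals [17].

## II. Network Model

There are $N$ independent channels. The state $S_n(t)$ of channel $n$ is i.i.d. over time and equals $1$ (idle) with probability $\theta_n$. The parameter $\Theta=(\theta_n)\in(0,1)^N$ is unknown.

Each of $M$ users has a list $C_m$ of at least two channels. In slot $t$, user $m$ senses a channel $a_m(t)\in C_m$ and transmits if it appears idle. Its false alarm and miss detection probabilities on channel $n$ are $\epsilon_{mn}$ and $\delta_{mn}$, with $\epsilon_{mn}+\delta_{mn}<1$. Detection outcomes are independent given the channel states. As in [1], the primary system is protected through the choice of $\delta_{mn}$.

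An edge $i\to m$ means that a transmission by $i$ destroys a packet of $m$ on the same channel. We record an edge only if $C_i\cap C_m\neq\emptyset$. A packet is delivered if the channel is idle, no such collision occurs, and the receiver is tuned to that channel. The receiver observes deliveries. The transmitter observes its detection outcome and an error-free ACK.

We say that $i$ *reaches* $m$ if $i=m$ or there is a directed path from $i$ to $m$. Two users form a *hidden pair* if both reach a common third user and neither reaches the other.

Everything except $\Theta$ is known, and all transmitters and receivers share a clock and a random seed $\zeta$. Our policies keep each receiver synchronized without a control channel. Our lower bounds hold even if receivers follow their transmitters automatically, and we assume this when proving them.

Norms are maximum norms. Constants in $O(\cdot)$ may depend on the network and on $\Theta$.

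## III. A Decentralized MAB Formulation

A profile $a=(a_1,\dots,a_M)$ has mean throughput

$$\mu(a,\Theta)=\sum_m\theta_{a_m}(1-\epsilon_{m,a_m})\prod_{i\to m:\ a_i=a_m}\epsilon_{i,a_m}.$$

The profile is *optimal* if it maximizes $\mu(\cdot,\Theta)$, and its *loss* is its shortfall from the maximum. With $Y(t)$ the number of packets delivered in slot $t$, the system regret of a policy is

$$R_T(\Theta)=T\max_a\mu(a,\Theta)-\mathbb E\sum_{t\le T}Y(t).$$

For fixed $T$, this is a polynomial in $\Theta$. Since there are finitely many profiles, we also have the following fact.

**(F)** Each $\Theta$ has a neighborhood such that any profile that is optimal at some point of it is optimal at $\Theta$.

Let $K_m$ be the union of the lists of the users that reach $m$. The *view* of $m$ is $(\theta_n)_{n\in K_m}$. A *local rule* $\phi$ assigns to each user an arbitrary function from its view to its list. It is *exact* if $\phi(\Theta)$ is optimal for every $\Theta$.

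*Theorem 1:* Let $g(T)\to\infty$ arbitrarily slowly.

1. If a network has no exact local rule, every policy has $\limsup_T R_T(\Theta)/T>0$ on a set of positive Lebesgue measure.
2. If it has one, some policy has $R_T(\Theta)=O(g(T)\log T)$ for almost every $\Theta$. If in addition there is no hidden pair, some policy achieves this for every $\Theta$.
3. If it has an exact local rule, some policy has $R_T(\Theta)=O(\sqrt T\log T)$ for every $\Theta$.
4. Let $\alpha\in(0,1/2]$ be computable, $0<\epsilon\le1/2$ and $0\le\delta<1-\epsilon$. There is a network, with error probabilities $(\epsilon,\delta)$ for all users and channels, in which some policy has $R_T(\Theta)=O(T^\alpha\log^3T)$ for every $\Theta$, while every policy has
$$\limsup_{T\to\infty}\frac{R_T(\Theta)}{T^\alpha}>0$$
at some $\Theta$ with distinct coordinates.

*Proof:* Parts 2 and 3 are proved in Sec. IV, and part 4 in Sec. V. Part 1 rests on the following coupling.

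*Lemma 1:* The runs of a policy under all parameters can be placed on one probability space so that $a_m(t)$ is a function of the sample point $\omega$ and the view of $m$.

To see this, set $S_n(t)=\mathbb 1\{U_n(t)\le\theta_n\}$ with $U_n(t)$ uniform. Let $\omega$ collect these variables, the detector noise and $\zeta$. An observation of $m$ is determined by $\omega$, the means in $C_m$, and the actions of $m$ and its in-neighbors. Since $i\to m$ implies $K_i\subseteq K_m$, the lemma follows by induction on $t$.

Suppose that no exact local rule exists. The local rules form a product of finite sets, and optimality at one parameter is a closed condition. By compactness, there is a finite set $F$ on which no local rule is everywhere optimal. Let $c$ be the smallest positive loss at points of $F$.

Fix a small vector $\Delta$. For each $\omega$ and $t$, the profiles played under $\Theta+\Delta$, $\Theta\in F$, define a local rule on $F$. One of them has loss at least $c$ at $\Theta$, and so at least $c/2$ at $\Theta+\Delta$. Hence

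$$\sum_{\Theta\in F}R_T(\Theta+\Delta)\ge cT/2.$$

Finitely many translates of $\{\Theta:\limsup_T R_T(\Theta)/T>0\}$ therefore cover a ball, which proves part 1. ■

Part 1 already applies to two users with $C_1=\{1,2\}$, $C_2=\{1,3\}$, the single edge $1\to2$, and a common $\epsilon\le1/2$. User 1 must choose channel 1 at $\Theta=(0.8,0.5,0.9)$ and channel 2 at $(0.8,0.5,0.1)$, although its view is the same.

## IV. Decentralized Policies for General Networks

Throughout this section, $\phi$ is an exact local rule.

### A. Signalling and Synchronization

*Lemma 2:* In $2L$ prearranged slots, one bit can be sent along an edge, or from a transmitter to its receiver, with error probability at most $e^{-c(\Theta)L}$, where $c(\Theta)>0$.

*Proof:* For an edge $i\to m$, choose $n\in C_i\cap C_m$. User $m$ stays on $n$, and all users other than $i$ and $m$ avoid it. According to the bit, $i$ occupies $n$ in the first or the last $L$ slots. Its presence multiplies the ACK probability of $m$ by $\epsilon_{in}<1$. User $m$ compares its two ACK counts, and Hoeffding's inequality bounds the error. Likewise, a receiver waiting on $n$ can tell in which half its own transmitter was there. ■

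Messages are relayed along fixed paths. Each policy below works in epochs. An epoch opens with a prearranged exchange, at the end of which every transmitter tells its receiver which channel to use for the rest of the epoch. We charge regret $M$ to each slot spent on signalling or on dedicated sampling.

If $D$ indicates an idle detection, then $(D-\delta_{mn})/(1-\epsilon_{mn}-\delta_{mn})$ is a bounded unbiased estimate of $\theta_n$. Collisions do not affect it.

We also need *rounding at resolution $k$ with shift $\tau$*. Cut the real line at the points $(i+\tau)/k$, $i\in\mathbb Z$. Each half-open piece contains one point of $(\mathbb Z+\frac12)/k$. Map the piece to that point, clipped to $[\frac1{2k},1-\frac1{2k}]$. A number in $[0,1]$ moves by at most $1/k$. If $\tau$ is uniform on $[0,1)$, then for any fixed $z$,

$$\Pr\{\text{a cut lies within } r \text{ of } z\}\le2kr.\tag{1}$$

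### B. Nearly Logarithmic Regret

Suppose that each user has a way to choose a channel from an integer $h$ and an estimate of its view. Call $\Theta$ *stable* if, for all large $h$, these choices form an optimal profile whenever all estimates are within $1/h$ of the truth.

*Lemma 3:* Some policy has $R_T(\Theta)=O(g(T)\log T)$ at every stable $\Theta$.

*Proof:* Use epochs $(T_j,T_{j+1}]$ with $T_j=2^{2^j}$. Choose nondecreasing integers $h_j\to\infty$ with $h_j\le j$ and $h_j^3\le\max\{1,\inf_{T>T_j}g(T)\}$.

In epoch $j$, each user takes $h_j^32^j$ samples of each channel in its list. It rounds each estimate to the nearest multiple of $1/h_j$ in $[0,1]$ and relays it, with $L=h_j2^j$, to all users it reaches. The users then make their choices.

This takes $O(h_j^32^j)$ slots. The probability of a signalling error or of an estimation error above $1/h_j$ is $O(h_je^{-ch_j2^j})$, which is below $T_{j+1}^{-2}$ for large $j$. Failures therefore cost $O(1)$ in total. The exchanges up to time $T$ cost $O(g(T)\log T)$. ■

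For an open set $O$, the *interior test* declares that the view lies in $O$ if $O$ contains the closed ball of radius $1/h$ around the estimate. At any fixed view, this test is correct for all large $h$. Call a local rule *tame* if each action depends only on which of finitely many open sets contain the view. A tame exact rule, applied through interior tests, makes every $\Theta$ stable.

*Proof of Theorem 1, part 2:* Let each user round its estimates at resolution $k=\lfloor h^{1/3}\rfloor$ with shift $0$ and apply $\phi$. The numbers in $[0,1]$ within $k^{-3}$ of a cut have measure at most $2k^{-2}$. By the Borel–Cantelli lemma, for almost every $\Theta$ and all large $h$, all estimates of a given coordinate round to the same value. The users then play $\phi$ at one point within $1/k$ of $\Theta$. By (F), $\Theta$ is stable.

Now assume that there is no hidden pair. We construct a tame exact rule. The strongly connected components that reach a given component are totally ordered, so the components form a forest.

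For a component $D$, let $\mu_D$ be the throughput of the users in its subtree. It depends only on their actions and on the actions $c$ of the users in the strict ancestors of $D$. Actions within the subtree do not affect throughput outside it. All users of $D$ have the same view $z$.

Working from the leaves, call $(c,z)$ *good for $D$* if some joint action $b$ of $D$ satisfies two conditions:

- For every $\Theta$ extending $z$, $b$ is part of a maximizer of $\mu_D(c,\cdot,\Theta)$.
- For every child $E$ and every view $z'$ of $E$ extending $z$, the pair $((c,b),z')$ is good for $E$.

By induction from the leaves, the pairs produced by $\phi$ are good. In particular, every view of every root is good.

Conversely, let each component, from the roots down, choose the first $b$ that witnesses goodness. This is a local rule, because a component's view includes those of its ancestors. Given $(c,b)$, the objective $\mu_D$ is a constant plus the separate objectives of the children. Induction shows that the new rule maximizes each $\mu_D$, so it is exact.

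Its definition uses only affine inequalities, Boolean operations and quantifiers. By Fourier–Motzkin elimination, each action depends only on the signs of finitely many affine functions of the view. The rule is therefore tame. ■

*Corollary 1:* If all interference is mutual, regret $O(g(T)\log T)$ is achievable at every $\Theta$, for arbitrary user-dependent error probabilities.

Indeed, there is no hidden pair, and each connected component can optimize its own throughput from its own view. Up to the factor $g$, this covers the user-dependent case raised in [1, Sec. VI].

### C. The Square-Root Bound

*Proof of Theorem 1, part 3:* Use epochs $(2^j,2^{j+1}]$. In epoch $j$, the seed supplies a fresh uniform shift for rounding at resolution $k=\lceil\sqrt j\rceil$.

Each user reserves $2^I$ slots of the epoch for each of its channels, where $2^I$ is the largest power of two not exceeding $2^j/(2N)$. It samples the channel in these slots and examines its estimate after $1,2,4,\dots,2^I$ samples. It stops after $2^i$ samples if no cut lies within

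$$r_i=c_1\sqrt{j/2^i}$$

of the estimate. The constant $c_1$ is chosen so that each estimate errs by more than $r_i$ with probability at most $2\cdot4^{-j}$. Barring such an error, a user that stops knows the rounded value of the true $\theta_n$.

The shift is independent of the samples. By (1), the expected number of samples is at most

$$1+\sum_{i<I}2^i\cdot2kr_i=O(j2^{j/2}).$$

The probability of never stopping is at most $2kr_I=O(j2^{-j/2})$.

At the start of the next epoch, the rounded values are relayed with $L=j^2$. Each user applies $\phi$ to them and keeps the resulting channel, except while sampling. With probability $1-O(j2^{-j/2})$, all users hold their parts of the same rounding of $\Theta$. By (F), their profile is then optimal for large $j$.

Each epoch thus costs $O(j2^{j/2})$. Summing over $j\le\log_2T$ proves the bound. ■

## V. Networks with Polynomial Regret

We now prove part 4. Put

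$$\beta=\frac1{2(1-\alpha)}\in(1/2,1].$$

### A. The General Structure

Let $\mathcal A$ be the set of four compass directions. A *prohibition* is a tuple $(U,X,X',a,b)$. Here $a,b\in\mathcal A$, $U\subseteq(0,1)^d$ is an open box, $X,X'\subseteq(0,1)$ are open intervals, and all endpoints are dyadic.

Given a list of prohibitions, a map $f:\mathbb R\to\mathcal A$ is *valid at $u$* if no listed prohibition with $u\in U$ has $f(x)=a$ and $f(x')=b$ for some $x\in X$ and $x'\in X'$.

A *cell* on a channel set $C$ consists of $|C|$ mutually interfering users with list $C$. One of them, the *head*, is the only one with edges to or from other users.

The next lemma turns any enumerable list, possibly infinite, into a finite network. Channels are now numbered from $0$.

*Lemma 4:* From a program enumerating a list of prohibitions, one can compute a network of the following form.

- It consists of a strongly connected *core* and four *hidden cells* $H_1,H_1',H_2,H_2'$. No edge enters a hidden cell, and each hidden head has an edge into the core. The *twins* $H_i$ and $H_i'$ have the same list.
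- The channel of each hidden head encodes an *answer* $(a,Q)$, where $a\in\mathcal A$ and $Q$ is a subset of a fixed finite set. Every answer can be encoded.
- Let $w=\theta_1-\theta_0$. If $w>0$, the parameter defines an *input* $(u,x_1,B_1,x_2,B_2)$, with $u\in\mathbb R^d$, $x_i\in\mathbb R$ and real vectors $B_i$. Its $l$th coordinate is $(\theta_{l+1}-\theta_0)/w-10l$. Of these quantities, $H_i$ sees exactly $w,u,x_i,B_i$.
- There are finitely many *rules*. The *twin rule* says that twins give the same direction. Every other rule restricts the answers of $H_1$ and $H_2$. It applies exactly when $w>0$ and certain strict affine inequalities in the input hold.

For any common $(\epsilon,\delta)$ with $\epsilon\le1/2$, the following statements hold.

**(P1)** At every $\Theta$, any answers obeying the rules extend to an optimal profile. In it, the users of each hidden cell occupy distinct channels, determined by that cell's answer. The core's actions depend only on the answers and the signs of finitely many linear functions of $\Theta$.

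**(P2)** On some neighborhood $V$ of $(1/2,\dots,1/2)$, every optimal profile obeys the rules, and every profile breaking the twin rule has loss at least a constant $c_0>0$.

**(P3)** For each $f$ there is a map $B\mapsto Q(f,B)$ such that the answers $(f(x_i),Q(f,B_i))$ obey the rules whenever $f$ is valid at $u$. Each set $\{B:q\in Q(f,B)\}$ is open.

**(P4)** Take a listed prohibition $(U,X,X',a,b)$ and a point $(u,x,x')\in U\times X\times X'$. There is a finite set of test inputs, with this $u$ and all coordinates in $[-2,2]$, having the following property. If maps from $(x_i,B_i)$ to answers of $H_i$ obey the rules on the test inputs, they do not give both direction $a$ at $(x_1,B_1)=(x,0)$ and direction $b$ at $(x_2,B_2)=(x',0)$.

*Proof:* See Appendix A. ■

### B. The List of Prohibitions

**The surface.** Appendix B gives a computable map $\gamma:[0,1]^2\to(1/4,3/4)^d$ and rational constants $c_\gamma,C_\gamma>0$ with

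$$c_\gamma\|s-s'\|^\beta\le\|\gamma(s)-\gamma(s')\|\le C_\gamma\|s-s'\|^\beta.\tag{2}$$

Write $\Gamma$ for its image.

**Addresses.** Let $I_\emptyset=[1/4,3/4]$. For a binary word $v$, let $I_{v0}$ and $I_{v1}$ be the first and last quarters of $I_v$. These intervals define a Cantor set whose points have binary addresses.

Let $x_v$ be the left endpoint of $I_v$. Let $X_v$ be the open interval with the same center as $I_v$ and twice its length. Let $\xi(x)$ be the address of the Cantor point nearest to $x$, taking the left one in a tie. If $x\in X_v$, then $v$ is a prefix of $\xi(x)$.

**The tree.** A node is a pair $(S,v)$ of a closed square and a word. The root is $([0,1]^2,\emptyset)$.

To form the children of $(S,v)$, enumerate all $3\times3$ arrays of equal dyadic grid squares that lie in the interior of $S$ and whose squares have side at most $2^{-|v|}$. The nine squares of the $i$th array become children. Their words are $v0^i1$ followed by distinct four-bit labels. We will use two consequences.

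- For each $s\in S$, every neighborhood of $(s,x_v)$ contains $S'\times I_{v'}$ for some child $(S',v')$.
- Only finitely many arrays in the whole tree exceed any given size.

**Walls.** A *wall* is a side shared by two squares $(S_1,v_1)$ and $(S_2,v_2)$ of one array. If it has midpoint $p$ and length $\ell$, attach to it the open cube $U$ with center $\gamma(p)$ and radius $(c_\gamma/2)(\ell/4)^\beta$.

For both orderings of the squares, prohibit $(U,X_{v_1},X_{v_2},a,b)$ unless $a$ points from $S_1$ to the wall or $b$ points from $S_2$ to the wall. Each cube is an enumerable union of dyadic boxes, so Lemma 4 applies. It gives the network of part 4.

**Valid maps.** For $s\in[0,1]^2$, define $f_s(x)$ as follows. The nodes whose words are prefixes of $\xi(x)$ form a chain. Find the first nonroot node whose square, with its top and right sides removed, does not contain $s$. If $s$ is at distance less than a quarter of the side length from the midpoint of a side of that square, output the direction of that side. In all other cases, output north.

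*Lemma 5:* If $\gamma(s)$ is a point of $\Gamma$ nearest to $u$, then $f_s$ is valid at $u$.

*Proof:* Suppose that $u$ lies in the cube of a wall. Then $\|\gamma(s)-\gamma(p)\|\le2\|u-\gamma(p)\|$, so (2) gives $\|s-p\|<\ell/4$. Hence $s$ is interior to $S_1\cup S_2$ and to every ancestor square. At least one of the two half-open squares, say $S_i$, omits $s$. For every $x\in X_{v_i}$, the direction $f_s(x)$ then points from $S_i$ to the wall. ■

### C. The Lower Bound

Fix $\theta_0=1/2$ and a small $w>0$. Give the channels not involved in $w$ or the input the means $1/2-w,\ 1/2-2w,\dots$. For small enough $w$, all inputs with coordinates in $[-2,2]$ correspond to parameters in $V$ with distinct coordinates.

Fix a policy. We may assume that its regret is $o(T)$ at all these parameters, since otherwise we are done. Let $\Theta(s,x)$ be the parameter with $u=\gamma(s)$, $x_1=x_2=x$ and $B_1=B_2=0$.

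*Lemma 6:* There is a constant $c>0$ with the following property. For every node and all sufficiently large $T$, some child $(S,v)$ and some $s\in S$ satisfy $R_T(\Theta(s,x_v))>cT^\alpha$.

*Proof:* Use the coupling of Lemma 1, and let $t$ be uniform on $\{1,\dots,T\}$, independently of $\omega$.

*Step 1: Some square gives two different directions.* Take one array of children and color it as a checkerboard. Assign $H_1$ to the black squares and $H_2$ to the white ones. For a square $(S,v)$, let $F_S(s)$ be the direction given by its cell in slot $t$ under $\Theta(s,x_v)$.

Apply (P4) at $(\gamma(p),x_{v_1},x_{v_2})$ to each wall of the array, with $S_1$ black, and to each prohibited pair of directions. This produces finitely many test inputs. Sublinear regret and (P2) imply that the rules hold at all of them with probability tending to one.

By Lemma 1, for fixed $\omega$, $t$ and $u$, the answer of $H_i$ is a function of $(x_i,B_i)$. Therefore, with probability tending to one, every wall has an adjacent square $S$ for which $F_S(p)$ points to it.

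There are twelve walls and nine squares, so some square points to two walls. There are $22$ ways to choose a square and two of its walls. For large $T$, one choice, with midpoints $p$ and $p'$, satisfies

$$\Pr\{F_S(p)\ne F_S(p')\}\ge1/24.\tag{3}$$

*Step 2: The direction is uncertain somewhere in between.* Let $C$ be the list of the cell assigned to $S$. Define its *record* in a slot to consist of:

- the detection outcome that each of its users would obtain on each channel of $C$;
- the state of each channel for which at least one of these outcomes is idle.

No edge enters the cell, so its actions are functions of $\zeta$ and its past records.

By data processing and Pinsker's inequality, the laws of $T$ records under $\Theta(s,x_v)$ and $\Theta(s',x_v)$ are at total variation distance $O(\sqrt T\|\gamma(s)-\gamma(s')\|)$, uniformly over these parameters. By (2), we can place

$$n\le c_2T^{1/(2\beta)}=c_2T^{1-\alpha}$$

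points along the segment from $p$ to $p'$, including its ends, so that consecutive laws are within $1/200$. The constant $c_2$ does not depend on the node.

Given $(\zeta,t)$, call one of these points $s$ *unsettled* if no value of $F_S(s)$ has conditional probability at least $0.995$. If no point is unsettled, consecutive points have the same most likely direction. The conditional probability of the event in (3) is then at most $0.01$.

Thus some point is unsettled with probability at least $1/24-1/100>1/32$. Consequently, one fixed point $s$ is unsettled with probability at least $1/(32n)$.

*Step 3: Uncertainty makes twins disagree.* Work under $\Theta(s,x_v)$, and condition on a pair $(\zeta,t)$ for which $s$ is unsettled. Let $J$ be the indicator that the cell gives its most likely direction. Its mean lies in $[1/4,0.995)$, so $\operatorname{Var}J\ge0.004$.

Whatever the state vector $\mathbf S$ of a slot, all detections in the record $Z$ are busy with probability at least $\kappa=\epsilon^{|C|^2}>0$. We may therefore generate $Z$ as the all-busy record with probability $\kappa$, independently of $\mathbf S$, and as some record $Z'$ otherwise. For any function $\psi$,

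$$\operatorname{Var}\mathbb E[\psi(Z)\mid\mathbf S]\le(1-\kappa)^2\operatorname{Var}\psi(Z')\le(1-\kappa)\operatorname{Var}\psi(Z).$$

So the squared maximal correlation of $Z$ and $\mathbf S$ is at most $1-\kappa$.

Witsenhausen's theorem [18] states that the maximal correlation between two sequences formed from i.i.d. pairs equals that of a single pair. With $\mathcal S$ denoting all past channel states, it gives

$$\mathbb E\operatorname{Var}(J\mid\mathcal S)\ge\kappa\operatorname{Var}J\ge0.004\kappa.$$

Given $\mathcal S$, the twin's indicator of the same direction is independent of $J$. It therefore differs from $J$ with conditional probability at least $\operatorname{Var}(J\mid\mathcal S)$. By (P2),

$$R_T(\Theta(s,x_v))\ge T\cdot\frac{0.004\,\kappa c_0}{32n}\ge\frac{0.004\,\kappa c_0}{32c_2}\,T^\alpha.$$

Any smaller constant serves as $c$. ■

Apply Lemma 6 at the root to obtain a horizon $T_1$. By continuity, $R_{T_1}>cT_1^\alpha$ on a neighborhood of $(s,x_v)$. That neighborhood contains $S'\times I_{v'}$ for a child $(S',v')$ of $(S,v)$.

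Apply the lemma at $(S',v')$ with a horizon $T_2>T_1$, and continue. The resulting compact sets are nested and have a common point $(s^*,x^*)$. At $\Theta(s^*,x^*)$ we have $R_{T_i}>cT_i^\alpha$ for every $i$. This proves the lower bound of part 4.

### D. A Matching Policy

Use epochs $(2^j,2^{j+1}]$ and signalling with $L=j^2$. Put $\eta=j2^{-j/2}$.

At the start of epoch $j$, each user of a hidden cell sends its head the channel it occupied in the preceding epoch and a $j$-bit estimate of its mean. The head chooses an answer as described below and sends it to its cell and to the core. The users of the cell then occupy distinct channels as in (P1), so every channel in the list is sampled throughout the rest of the epoch.

The core obtains estimates of all means to accuracy $1/j$ from $j^4$ dedicated samples per channel. It determines the signs in (P1) by interior tests.

The exchange takes a number of slots polynomial in $j$. For large $j$, the following statements hold except with probability $O(4^{-j})$:

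- There are no signalling errors in epochs $j-1$ and $j$.
- The core has the correct signs.
- Each head knows its means to within $O(\sqrt j\,2^{-j/2})$.

Assume these statements. A head whose estimate of $w$ is at most $\eta$ answers $(\text{north},\emptyset)$. For large $j$, this handles $w\le0$, where only the twin rule applies. If $w>0$, this case does not arise for large $j$, and each head has estimates $\hat u,\hat x_i,\hat B_i$ accurate to within $\eta$. It then proceeds in three steps.

*Step 1: Choose $s$.* If $\hat u$ is within $\eta$ of $\Gamma$, choose $\hat s$ with $\|\gamma(\hat s)-\hat u\|\le\eta$. Obtain $s$ by rounding both coordinates of $\hat s$ at resolution $j$, with a fresh shared uniform shift.

Otherwise, list the wall cubes containing the closed $\eta$-ball around $\hat u$. Take a point $u^*$ in all of them, prearranged as a function of this list, and let $\gamma(s)$ be a prearranged nearest point to $u^*$.

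Suppose that $u\notin\Gamma$. Only finitely many wall cubes contain $u$, since their centers lie on $\Gamma$ and their radii tend to zero. For large $j$, all four heads use the second branch and list exactly these cubes. They obtain the same $s$. By Lemma 5, $f_s$ is valid at $u^*$, and hence at $u$. Put $u'=u$.

Suppose instead that $u=\gamma(s_0)$. All heads use the first branch, and (2) gives $\|\hat s-s_0\|\le(2\eta/c_\gamma)^{1/\beta}$. By (1), they all obtain the rounding of $s_0$, except with probability

$$O(j\eta^{1/\beta})=O(j^32^{-j(1-\alpha)}).\tag{4}$$

The map $f_s$ is then valid at $u'=\gamma(s)$, and $\|u'-u\|\le C_\gamma j^{-\beta}$.

*Step 2: Choose an address.* Let $k=\lfloor j/5\rfloor$. Take the first $k$ digits of $\xi(\hat x_i-\eta)$ and repeat the last of them forever.

The first $k$ digits of $\xi$ form a left-continuous step function. It jumps only at midpoints of gaps of the first $k$ generations. These midpoints are at distance at least $4^{-k}/2$ from the Cantor set, which exceeds $2\eta$ for large $j$. A point outside the Cantor set has a neighborhood containing no gap midpoint other than possibly itself.

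Since $\hat x_i-\eta\in[x_i-2\eta,x_i]$, both twins obtain the first $k$ digits of $\xi(x_i)$ for large $j$.

If $x_i$ is in the Cantor set, the completed address is that of a point $x_i'$ within $4^{-k}$ of $x_i$. Otherwise $\xi(x_i)$ is eventually constant, so for large $j$ the completed address equals $\xi(x_i)$, and we put $x_i'=x_i$.

*Step 3: Answer.* Give the answer $(f_s(x_i'),Q(f_s,\hat B_i))$. Its direction depends only on $s$ and the address.

When the heads agree on $s$, the twin rule holds. By (P3), all other rules hold at the input $(u',x_1',\hat B_1,x_2',\hat B_2)$, which converges to the true input. Every strict inequality satisfied by the true input is eventually satisfied by this nearby input. The answers therefore obey the rules at the true input, and the profile is optimal by (P1).

By (4), epoch $j$ costs $O(j^32^{\alpha j})$. Summing gives $R_T(\Theta)=O(T^\alpha\log^3T)$. This completes the proof of Theorem 1. ■

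## VI. Extensions and Discussions

The construction also shows that the order cannot be computed from the network, even when the maximum throughput is known to be attainable.

*Corollary 2:* Fix $(\epsilon,\delta)$ as in part 4 of Theorem 1. No algorithm distinguishes networks of exponent $0$ from networks of exponent $1/2$.

*Proof:* Given a Turing machine, enumerate nothing until it halts, and then enumerate the list of Sec. V-B with $\beta=1$. Apply Lemma 4. If the machine halts, the exponent is $1/2$.

Otherwise, the constant map $f=\text{north}$ is valid everywhere. Use the answers in (P3) when $w>0$, and $(\text{north},\emptyset)$ when $w\le0$. Together with (P1), they give a tame exact rule. By Lemma 3, the exponent is $0$. ■

Imperfect sensing enters the lower bound in Step 3 of Lemma 6. False alarms prevent twins from extracting a common decision from the channel states that they both observe. That step needs $\epsilon>0$, and we make no corresponding claim for perfect sensing.

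The networks of Sec. V are large and specially constructed. We do not know how few users suffice for an intermediate exponent, and we make no claim about the computational cost of the policies. We also leave open the logarithmic factors in parts 3 and 4, the need for the factor $g$ in part 2, and the possible exponents when there is no shared seed.

## VII. Conclusion

For i.i.d. channels, imperfect sensing and a known directed interference graph, with a shared clock and seed, the closure of the set of regret exponents is exactly $[0,1/2]\cup\{1\}$. Without hidden pairs, a network that can attain the maximum throughput can do so with nearly logarithmic regret at every parameter. With hidden pairs, the need to agree on noisy observations can force any computable polynomial order up to $\sqrt T$.

## Appendix A. Proof of Lemma 4

We first replace the list by finitely many rules, and then enforce the rules through interference.

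### 1) A program that recognizes prohibitions

Consider nondeterministic programs with finitely many states and a register vector $z\in\mathbb R^k$. Each transition has strict rational affine guards and a rational affine update.

Such a program can store a counter value $c$ as $2^{-c}$. Halving increments the counter and doubling decrements it. The guards $z_l>3/4$ and $z_l<3/4$ test whether it is zero. Counter machines simulate Turing machines [16], so the program can run the given enumeration. It can also write any dyadic number of $[0,1]$ into a register, using the updates $0$, $1$, $z_l/2$ and $(z_l+1)/2$.

Our program has an initial state $q_a^{\rm in}$ and a final state $q_a^{\rm out}$ for each $a\in\mathcal A$. From $q_a^{\rm in}$, with registers $(u,x,1,\dots,1)$, it does the following.

1. It runs the enumeration and nondeterministically selects an entry $(U,X,X',a,b)$.
2. It writes the endpoints into registers and passes guards expressing $(u,x)\in U\times X$.
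3. It enters $q_b^{\rm out}$ with the endpoints of $X'$ in registers $z_{\rm lo}$ and $z_{\rm hi}$.

A run that reaches a final state stays in $[0,1]^k$. The only transition from a final state is an identity loop. No transition leads directly from an initial state to a final state. We also include a dummy register that is never changed.

### 2) The rules

Each $Q_i$ is a set of program states. Each $B_i=(B_i^-,B_i^+)\in\mathbb R^{2k}$ describes the possibly empty box $\{z:B_i^-<z<B_i^+\}$. Its *vertices* are the points obtained by choosing one of the two endpoints in each coordinate.

For a transition $e$, write $B\to_eB'$ if every vertex of $B$ passes the guards of $e$ and is mapped by $e$ into $B'$. By convexity, the same then holds for every point of $B$.

Let $(a_i,Q_i)$ be the answer of $H_i$. Besides the twin rule, we impose the following when $w>0$.

- **(R1)** If $B_2$ contains $(u,x_1,1,\dots,1)$, then $q_{a_1}^{\rm in}\in Q_2$.
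- **(R2)** For $\{i,i'\}=\{1,2\}$ and each transition $e$ from $q$ to $q'$: if $B_i\to_eB_{i'}$ and $q\in Q_i$, then $q'\in Q_{i'}$.
- **(R3)** If $z_{\rm lo}<x_2<z_{\rm hi}$ at every vertex $z$ of $B_1$, then $q_{a_2}^{\rm out}\notin Q_1$.

*The rules can be obeyed at each single input.* The dummy register shows that transitions from $B_1$ to $B_2$ and from $B_2$ to $B_1$ cannot both apply. Choose any directions satisfying the twin rule, and put $Q_2=\{q_{a_1}^{\rm in}\}$. If $B_2\to_eB_1$ for some $e$, let $Q_1$ be the set of successors of $q_{a_1}^{\rm in}$. Otherwise let $Q_1=\emptyset$.

*Proof of (P3).* Put $q\in Q(f,B)$ if $B$ contains a point $z$ such that $(q,z)$ is reachable from $(q_{f(x)}^{\rm in},(u',x,1,\dots,1))$, for some $x$ and some $u'$ at which $f$ is valid. This is an open condition on $B$.

Rules (R1) and (R2) follow from the definition. Suppose that (R3) fails. Then $B_1$ contains the registers of a run ending in $q_{f(x_2)}^{\rm out}$. That run selected a prohibition with $u'\in U$, $x\in X$, $x_2\in X'$, $a=f(x)$ and $b=f(x_2)$. This contradicts validity at $u'$.

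*Proof of (P4).* Take a run $(q_0,z^0),\dots,(q_n,z^n)$ from $(q_a^{\rm in},(u,x,1,\dots,1))$ to $q_b^{\rm out}$ that selects the given prohibition. Use the final loop to make $n$ odd.

Let $\Lambda>1$ exceed the Lipschitz constants of all updates. Let $B^l$ be the cube with center $z^l$ and radius $\Lambda^l\rho$. For small $\rho>0$, each step of the run satisfies $B^l\to_eB^{l+1}$. Moreover, $z_{\rm lo}<x'<z_{\rm hi}$ at all vertices of $B^n$.

Use the following values of $(x_1,B_1,x_2,B_2)$ as test inputs:

$$(x,0,0,B^0),\quad(0,B^1,0,B^0),\quad(0,B^1,0,B^2),\quad\dots,\quad(0,B^n,0,B^{n-1}),\quad(0,B^n,x',0).$$

Suppose that $H_1$ gives direction $a$ at $(x,0)$. By (R1), the set given by $H_2$ at $(0,B^0)$ contains $q_0$. Repeated use of (R2) puts $q_b^{\rm out}$ in the set given by $H_1$ at $(0,B^n)$. By (R3), $H_2$ cannot give direction $b$ at $(x',0)$.

### 3) The network

Give $H_i$ and $H_i'$ channels $0$ and $1$, the channels defining $u,x_i,B_i$, and enough additional channels to encode every answer. Fix a map from this list onto the answers.

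Multiply each inequality in the rules by $w$ and clear denominators. Together with $w>0$, this gives inequalities $\lambda_j(\Theta)>0$, $j=1,\dots,r$. Each $\lambda_j$ is an integer linear form whose coefficients sum to zero. It can therefore be written as a nonempty sum

$$\lambda_j(\Theta)=\sum_l\big(\theta_{n_{jl}^+}-\theta_{n_{jl}^-}\big),\qquad n_{jl}^+\ne n_{jl}^-.$$

For $\sigma\subseteq\{1,\dots,r\}$, let $P(\sigma)$ be the set of channel choices of the four heads that obey the rules when exactly the inequalities in $\sigma$ are deemed true. Enlarging $\sigma$ can only shrink $P(\sigma)$. Put $\sigma(\Theta)=\{j:\lambda_j(\Theta)>0\}$. We showed above that $P(\sigma(\Theta))\ne\emptyset$.

*Blocks.* For each term of $\lambda_j$, add a user, called a *voter*, with list $\{n_{jl}^+,n_{jl}^-\}$. These voters form block $j$. The block is *up* if all choose their plus channels, *down* if all choose their minus channels, and *split* otherwise. There are no edges between voters.

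*Clauses.* A clause forbids a pattern in which distinct users $m_1,\dots,m_h$, $h\ge2$, choose channels $n_1,\dots,n_h$. It is built from fresh channels $c_1,\dots,c_h$ as follows.

- For each $l$, add a relay cell on $\{n_l,c_l\}$ and join its head to $m_l$.
- Add a top cell on $\{c_1,\dots,c_h\}$ and join its head to all relay heads.

Each join consists of edges in both directions, except that a hidden head receives no edge.

Call an edge *active* if its ends choose the same channel. The users of a clause can be placed with none of its edges active exactly when the pattern does not occur. Indeed, if the pattern occurs, relay head $l$ must take $c_l$ for each $l$, leaving no channel for the top head. If $m_l$ avoids $n_l$, its relay head can take $n_l$, the other relay heads their fresh channels, and the top head $c_l$. In each cell, the remaining users fill the remaining channels.

We add two families of clauses.

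- **Type I** clauses forbid each split pattern of each block.
- **Type II** clauses forbid, for each $\sigma$ and each $b\notin P(\sigma)$, the pattern in which the hidden heads choose $b$, the blocks in $\sigma$ are up, and all other blocks are down.

The twin rule guarantees at least one type II clause, and each such clause involves all voters and all hidden heads. The voters and clause cells therefore form a strongly connected core, which every hidden head reaches.

### 4) Optimal profiles

Measure throughput in units of $1-\epsilon$. If $k$ users of a cell choose channel $n$, together they earn at most $k\epsilon^{k-1}\theta_n\le\theta_n$, because $\epsilon\le1/2$. A cell on $C$ therefore earns at most $\sum_{n\in C}\theta_n$. Equality holds if no edge into any of its users is active.

*Proof of (P1).* Let $\mathcal N_1$ be the subnetwork of voters and type I clauses. Deleting edges cannot reduce throughput. Hence the maximum for the whole network is at most the maximum for $\mathcal N_1$ plus the above bounds for all other cells.

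Choose the first maximizer for $\mathcal N_1$ among those with the fewest up blocks. This choice depends on the signs of finitely many linear functions of $\Theta$.

Every up block in it has $\lambda_j>0$. Otherwise, turn that block down and place its type I clauses without active edges. This does not reduce throughput, and it leaves fewer blocks up.

Now let the hidden heads choose any $b\in P(\sigma(\Theta))$. If some block is split, no type II pattern occurs. If none is split, the set $\sigma'$ of up blocks is contained in $\sigma(\Theta)$. Then $b\in P(\sigma')$, and again no type II pattern occurs.

All remaining users can thus be placed without adding active edges. The upper bound is attained, which proves (P1).

*Proof of (P2).* Call a profile *clean* if it has no active edge. A clean profile has no split block, and its heads lie in $P(\sigma')$, where $\sigma'$ is its set of up blocks. Conversely, every pair $(b,\sigma')$ with $b\in P(\sigma')$ is realized by a clean profile. Its throughput is

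$$A(\Theta)+\sum_{j\in\sigma'}\lambda_j(\Theta),\tag{5}$$

where $A(\Theta)$ is the same for all clean profiles.

At $(1/2,\dots,1/2)$, clean profiles earn $M/2$, and all others earn at most $M/2-(1-\epsilon)/2$. Hence, on some neighborhood $V$, every profile that is not clean has loss at least a constant $c_0>0$. This includes every profile breaking the twin rule.

On $V$, optimal profiles are therefore clean. Since $P(\sigma(\Theta))\ne\emptyset$, the choice $\sigma'=\sigma(\Theta)$ is available in (5). Every optimal profile must then have $\sigma'\supseteq\sigma(\Theta)$. Its heads lie in $P(\sigma')\subseteq P(\sigma(\Theta))$, so it obeys the rules. ■

## Appendix B. Construction of the Map in (2)

For $\beta=1$, use an affine rescaling of the identity. For $\beta<1$, we follow the idea of [15]. Choose an integer $\nu$ with

$$2\sum_{l\ge1}\big(2^{-\beta\nu l}+2^{-(1-\beta)\nu l}\big)\le0.4.$$

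For $y\in[0,1]$ and $r=0,\dots,\nu-1$, define the computable complex-valued functions

$$W_r(y)=\sum_{n\ge0,\ n\equiv r\ (\mathrm{mod}\ \nu)}2^{-\beta n}e^{\mathrm i2^ny}.$$

Given $y\ne y'$, choose $n_0\ge0$ with $1\le2^{n_0}|y-y'|<2$. Between $y$ and $y'$, the $n$th term changes by at most $2^{-\beta n}\min\{2,2^n|y-y'|\}$. Summing shows that each $W_r$ changes by $O(|y-y'|^\beta)$.

The term $n_0$ changes by at least $2\sin(1/2)\,2^{-\beta n_0}>0.9\cdot2^{-\beta n_0}$. The other terms in its residue class change by at most $0.4\cdot2^{-\beta n_0}$ in total. Hence some $W_r$ changes by at least $\frac12 2^{-\beta n_0}\ge\frac14|y-y'|^\beta$.

Let $\gamma(s_1,s_2)$ list the real and imaginary parts of all $W_r(s_1)$ and $W_r(s_2)$, scaled and translated into $(1/4,3/4)^{4\nu}$. This map satisfies (2). ■
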